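# The Optimal Number of Atoms in Structured Sparse Matrix Factorizations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A structured factorization is useful only if it is short. We determine, up to lower-order factors, how many rank-one atoms an efficient method needs to compete with the best factorization into $r$ atoms, when the factors obey arbitrary structured-sparsity constraints. The answer is $r^2$. A deterministic polynomial-time algorithm, using only linear oracles for the two sets of vector atoms, comes within a factor $1+\varepsilon$ of the best $r$-term error with $\widetilde O_\varepsilon(r^2)$ atoms. It needs no incoherence, no bound on the weights and no assumption on the data. Conversely, every oracle algorithm needs $r^{2-o(1)}$ atoms, even with exponentially many exact solutions of the rank-one subproblem. We also prove a dimension-free bound on the atomic norm, which gives ordinary matrix pursuit the optimal exponent for additive error. With one structured factor and $d$ columns, pursuit has approximation ratio $(2-o(1))/d$, and improving on $2/d$ is NP-hard.

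## 1 Introduction

Sparse PCA, sparse SVD and their group- and graph-structured relatives approximate a matrix by a few outer products of constrained vectors. Khanna, Tschannen and Jaggi (2016) proposed one method for all of them. Their matrix pursuit adds one rank-one atom per iteration, so the iteration count controls the length of the factorization. They suggested reading this count as a generalized rank.

This raises a question that their convergence theorem does not answer. Suppose that $r$ atoms approximate the data well. How many does pursuit need to do as well, and how many does any efficient algorithm need?

There are two obstacles. First, the atoms form a continuum, and the best $r$-term factorization may consist of huge terms that almost cancel. Bounds based on coherence or on the size of its weights are then void. Second, finding the best single matrix atom is NP-hard. What is usually available is a linear minimization oracle (LMO) for each set of *vector* atoms.

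We overcome both obstacles for every structure defined by allowed supports. The cost of competing with $r$ atoms whose sum has ordinary rank $d\le r$ is essentially $rd$ atoms. The extra factor is unavoidable because cancellation lets a factorization act as a locally decodable code, which oracle calls do not reveal.

**Related work:** Locatello et al. (2017) quantify the linear convergence of pursuit by a width of the atom set. For sparse matrix atoms this width vanishes as the dimension grows. Comparisons with the best $r$-term approximation have typically required incoherence (Tropp, 2004) or restricted isometry (Zhang, 2011). Richard et al. (2014) introduced the $(k,q)$-rank and its atomic norm, and observed that a decomposition of least atomic norm need not be shortest.

The closest algorithmic result is due to Woodruff and Yasuda (2022). For plain $k$-sparsity they obtain relative error $1+\varepsilon$ in polynomial time, with a rank-$r$ matrix on an $O(kr/\varepsilon)\times O(kr/\varepsilon)$ submatrix. Cutting it into $k\times k$ blocks gives $O(r^3/\varepsilon^2)$ atoms. We reduce the exponent of $r$ to two, at the cost of logarithms and a larger power of $1/\varepsilon$, and we allow arbitrary support models.

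For related problems with orthogonality constraints, the schemes of Bhaskara et al. (2025) and Del Pia and Zhou (2026) take time exponential in the number of components. Kumar et al. (2026) show that deflation can destroy the sparse structure on which its analysis would rely.

**Contributions.**

- We bound the atomic norm by $\sqrt{rd}$ times the Frobenius norm (Theorem 1), and deduce dimension-free guarantees for pursuit (Theorem 2).
- We obtain relative error $1+\varepsilon$ with $\widetilde O_\varepsilon(rd)$ atoms in polynomial time, from vector oracles alone (Theorem 4).
- We prove that $r^{2-o(1)}$ atoms are necessary in the oracle model (Theorem 5).
- For explicitly listed groups, we prove NP-hardness that matches pursuit, including the leading constant (Theorem 6).

**Notation.** We write $\|\cdot\|$ for the Euclidean and Frobenius norms, and $u\otimes v=uv^\top$. For $Y\in\mathbb R^{n\times m}$, $Y_a$ is row $a$ and $Y_K$ is the submatrix with rows in $K$. Put $N=\max(n,m,2)$. For weights $w$, let $w(S)=\sum_{a\in S}w_a$. The *variance explained* by $X$ is $\|Y\|^2-\|Y-X\|^2$. Running times count arithmetic operations, singular value decompositions and oracle calls.

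## 2 Generalized Rank and Atomic Norm

A *support model* is a family of *allowed* sets that contains all singletons and is closed under taking subsets (cf. Baraniuk et al., 2010). Fix one model on $[n]$ and one on $[m]$. Let $\mathcal A_1$ and $\mathcal A_2$ be the corresponding sets of unit vectors with allowed support.

An *atom* is an element of $\mathcal A=\mathcal A_1\otimes\mathcal A_2$. An *$r$-term matrix* is a linear combination of at most $r$ atoms. The atomic norm $\|X\|_{\mathcal A}$ is the least $\ell_1$ norm of the weights in a representation of $X$. The vector norm $\|\cdot\|_{\mathcal A_2}$ is defined in the same way.

Let $\mathcal X(r,d)$ consist of the matrices of rank at most $d$ that are supported in some union $\bigcup_{i=1}^r S_i\times T_i$ of products of allowed sets. Every $r$-term matrix lies in $\mathcal X(r,r)$.

**Theorem 1.** *Every $X\in\mathcal X(r,d)$ satisfies $\|X\|_{\mathcal A}\le\sqrt{rd}\,\|X\|$. In particular, every $r$-term matrix satisfies $\|X\|_{\mathcal A}\le r\|X\|$.*

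**Discussion.** The theorem contains both the bound of the $\ell_1$ norm by sparsity and the bound of the nuclear norm by rank. It does not follow by combining them. Splitting $X$ among $r$ overlapping blocks destroys low rank, while splitting it along the $r\times r$ grid of all blocks $S_i\times T_j$ gives only $r\sqrt d$. We split first, and then restore low rank with an oblique projection. All proofs are in the appendix.

## 3 Matrix Pursuit

We recall the method of Khanna et al. (2016), for $f(X)=\frac12\|Y-X\|_\Omega^2$. Here $\|\cdot\|_\Omega$ is the Frobenius norm on the observed entries $\Omega$.

> **Algorithm 1: Matrix pursuit.** Start from $X_0=0$. For $j=1,\dots,R$:
> 1. Add an atom $Z\in\mathcal A$ minimizing $\langle\nabla f(X_{j-1}),Z\rangle$ (the *matrix LMO*).
> 2. Let $X_j$ minimize $f$ over the span of the current atoms.
> 3. Optionally correct atoms without increasing $f$, and repeat step 2.

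**Theorem 2.**

*(a) For every $X\in\mathcal X(r,d)$,*
$$\|Y-X_R\|_\Omega^2\le\|Y-X\|_\Omega^2+\frac{4rd}{R}\|X\|^2 .$$

*(b) Suppose that $Y$ is fully observed and has $d$ columns, and that the right factor is unconstrained. Then $X_r$ explains at least*
$$\big(1+\sqrt{1+d/2}\big)^{-2}=\frac{2-o(1)}{d}$$
*times the variance explained by any $r$-term matrix.*

With full observations, an optimally scaled competitor has $\|X\|\le\|Y\|$. So $\lceil 4r^2/\varepsilon\rceil$ iterations reach the best squared $r$-term error up to $\varepsilon\|Y\|^2$, in every dimension.

## 4 Factorization without the Matrix Oracle

From now on $Y$ is fully observed. We remove the matrix LMO and make the error relative. For $w\ge0$, a vector LMO applied to $-\sqrt w$ finds an allowed set of largest weight. This is our only access to the models.

Fix $\varepsilon\in(0,1]$, and put $\delta=\varepsilon/20$ and $\Lambda=\ln(3N^2/\delta)$. Call a set $A$ *$\chi$-coverable* if $1_A\le\sum_S c_S1_S$ for allowed sets $S$ and numbers $c_S\ge0$ of sum at most $\chi$. In that case
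$$w(A)\le\chi\max_{S\text{ allowed}}w(S).\tag{1}$$

**Lemma 3.** *For $w\ge0$ and $\chi\in\{0\}\cup[1,\infty)$, a procedure $\mathrm{Cover}(w,\chi)$ returns a union $F$ of at most $\lceil\chi\Lambda\rceil$ allowed sets such that $w(F^c)\le(1+\delta)w(A^c)$ for every $\chi$-coverable $A$. It uses at most $N\lceil\chi\Lambda\rceil$ oracle calls.*

The algorithm rests on a tradeoff. A row lying in $D$ of the sets $S_i$ is covered by $D$ allowed column sets. The rows lying in at least $D$ of them form an $(r/D)$-coverable set. Hence one such row, multiplied by a column vector supported on rows of similar multiplicity, costs about $D\cdot r/D=r$ atoms. About $d$ rows suffice at each scale. The multiplicities are unknown, so the algorithm passes rows to the next scale when it cannot fit them at the current one.

We may assume $r\le nm$ and $d\le N$. Set
$$\ell=\lfloor\log_2r\rfloor+1,\qquad s=d+\lceil d/\delta^2\rceil,\qquad p=\lceil s/\delta^2\rceil .$$

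> **Algorithm 2: Multiscale pursuit.** Let $H_0=[n]$. For $c=0,\dots,\ell$, with $D=2^c-1$ and $\chi=r/2^c$:
> 1. For $a\in H_c$, let $F_a=\mathrm{Cover}((Y_{ab}^2)_b,D)$ and $t_a=\sum_{b\notin F_a}Y_{ab}^2$. Set $t_a=0$ outside $H_c$.
> 2. To *evaluate* $K\subseteq H_c$, compute a best rank-$s$ approximation $B$ of $Y_K$. Let $W_a$ be $B_a$ restricted to $F_a\cup\mathrm{Cover}((B_{ab}^2)_b,D)$. Set $w_a=\|B_a-W_a\|^2$ on $K$, and $w_a=0$ elsewhere.
> 3. If $c=\ell$, let $K_c=H_c$. Otherwise start from $K=H_c\setminus\mathrm{Cover}(t,\chi)$ and repeat $\lceil\chi\ell/\delta\rceil$ times: evaluate $K$, find an allowed $S$ maximizing $w(S)$, record $(K,w(S))$, and remove $S$ from $K$. Let $K_c$ be the recorded set with the smallest value.
> 4. Evaluate $K_c$, and let $U$ be an orthonormal basis of the column space of $B$. Find a diagonal $\Gamma$ with at most $p$ nonzeros such that $\sigma_{\min}(\Gamma U)\ge1-\delta$ and $\|\Gamma(W-B)\|\le\|W-B\|$ (Lemma 9).
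> 5. Set $\widehat X_{K_c}=U(\Gamma U)^+\Gamma W$, or zero if $B=0$. Let $H_{c+1}=H_c\setminus K_c$.

**Theorem 4.** *For every $Y,r,d,\varepsilon$ and all support models, Algorithm 2 runs in time polynomial in $N$ and $1/\varepsilon$. It returns an explicit combination $\widehat X$ of*
$$O\big(rd\,\varepsilon^{-5}\log^3(N/\varepsilon)\big)$$
*atoms such that*
$$\|Y-\widehat X\|^2\le(1+\varepsilon)\inf_{X\in\mathcal X(r,d)}\|Y-X\|^2 .$$

Taking $d=r$ competes with all $r$-term matrices. If $Y$ is itself an $r$-term matrix, the factorization returned is exact.

**Applications.** The theorem applies directly to sparse SVD, to overlapping groups, and to any model in which a heaviest allowed set can be computed. Since the weights are signed, it also extends to two other settings of Khanna et al. (2016).

- *Non-negative factors.* Split both vectors into positive and negative parts. This multiplies the count by at most four.
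- *Symmetric $k$-sparse factors, with $k\ge2$ and $Y$ symmetric.* Symmetrize $\widehat X$, which does not increase the error. Cut each vector into at most three pieces of size at most $\lfloor k/2\rfloor$, and use $2(u\otimes v+v\otimes u)=(u+v)^{\otimes2}-(u-v)^{\otimes2}$. This multiplies the count by at most eighteen.

## 5 Lower Bounds

In the next two theorems the right factor is unconstrained.

**Theorem 5.** *For infinitely many $r$ there are $\kappa=r^{2-o(1)}$, a matrix $Y$ with $\kappa^2$ rows and at most $r$ columns, and a random support model with an exact matrix LMO, such that:*

*(a) $Y$ is always an $r$-term matrix.*

*(b) Any randomized algorithm making at most $2^{\kappa/4}$ LMO calls has probability $o(1)$ of returning a combination $\widehat X$ of $R$ valid atoms with*
$$\|Y-\widehat X\|^2<(1-2R/\kappa)\|Y\|^2 .$$

A vector LMO call is a special matrix LMO call, and here $N=\mathrm{poly}(r)$. Thus the exponent two obtained from Theorems 2(a) and 4 is optimal. The bound allows unlimited computation, so it covers every correction scheme that accesses the model through these oracles.

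**Theorem 6.** *Fix an integer $d\ge2$ and numbers $t\ge1$, $\eta>0$. Given $Y\in\{0,1\}^{n\times d}$, an integer $r$, and a list of groups generating the support model, it is NP-hard to distinguish the following cases:*

*(a) $Y$ is an $r$-term matrix.*

*(b) Every combination of at most $tr$ atoms explains at most $(2t/d+\eta)\|Y\|^2$.*

For listed groups, the matrix LMO takes one SVD per group. With $t=1$, Theorems 2(b) and 6 show that **the best polynomial-time approximation ratio is $(2+o(1))/d$, and matrix pursuit attains it**, unless P = NP.

Pursuit also incurs polynomial overhead on familiar models. A *single-atom correction* replaces one atom by the LMO answer for the residual of the others.

**Proposition 7.** *Each of the following holds for infinitely many $r$, with or without single-atom corrections.*

*(a) Let left factors have at most one nonzero in each block of a partition. There is an $r$-term matrix on which Algorithm 1 needs $r^{2-o(1)}$ iterations to explain half the variance.*

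*(b) Let both factors be $k$-sparse. There is a matrix $Y$ for which $r$ atoms explain $(1-o(1))\|Y\|^2$, while $\lfloor r^{1.1}\rfloor$ iterations explain $o(\|Y\|^2)$.*

## Conclusion and Future Work

For structured sparsity, efficient factorization squares the generalized rank, and the exponent cannot be improved in general. Several questions remain. For plain $k$-sparsity we only place the exponent of pursuit between $1.1$ and $2$. The dependence on $\varepsilon$ in Theorem 4 has not been optimized. Order constraints are not support models and fall outside our results.

## A Proofs

### A.1 Proof of Theorem 1

We use the classical 2-summing form of the projection theorem of Kadec and Snobar (1971), and include its short proof.

**Lemma 8.** *Let $|\cdot|$ be a norm on $\mathbb R^m$ and $V$ a subspace of dimension $d$. There are a linear projection $\Pi$ onto $V$ and a probability measure $\mu$ on the dual unit ball such that $|\Pi y|^2\le d\int\langle z,y\rangle^2\,d\mu(z)$ for all $y$.*

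*Proof.* Let $z_V$ be the Euclidean projection of $z$ onto $V$. Choose $\mu$ to maximize the determinant of $G=\int z_Vz_V^\top\,d\mu$ on $V$. The maximum exists by compactness and is positive.

Moving mass towards any $z$ in the dual ball cannot increase $\log\det G$, so $z_V^\top G^{-1}z_V\le d$. Cauchy–Schwarz then gives $|v|^2\le d\int\langle z,v\rangle^2d\mu$ for $v\in V$.

Let $\Pi y$ minimize $\int\langle z,y-v\rangle^2d\mu$ over $v\in V$. This is an orthogonal projection in $L_2(\mu)$, so it does not increase the $L_2(\mu)$ norm. ∎

Apply the lemma to $\|\cdot\|_{\mathcal A_2}$ and the row space of $X$. Each $z$ in the dual ball has $\sum_{b\in T}z_b^2\le1$ for every allowed $T$. Hence
$$\sum_{b\in T}\|\Pi e_b\|_{\mathcal A_2}^2\le d .$$

Write $X=\sum_{i=1}^rX^{(i)}$, where the summands have disjoint supports and $X^{(i)}$ is supported in $S_i\times T_i$. Since $\Pi$ fixes every row of $X$,
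$$X=\sum_{i=1}^r\sum_{b\in T_i}(X^{(i)}e_b)\otimes\Pi e_b .$$
Each $X^{(i)}e_b$ has allowed support. Two applications of Cauchy–Schwarz give
$$\|X\|_{\mathcal A}\le\sum_i\sum_{b\in T_i}\|X^{(i)}e_b\|\,\|\Pi e_b\|_{\mathcal A_2}\le\sqrt d\sum_i\|X^{(i)}\|\le\sqrt{rd}\,\|X\|.\qquad∎$$

### A.2 Proof of Theorem 2

(a) Given Theorem 1, this is the standard greedy recursion (Barron et al., 2008). Let $h_j=f(X_j)-f(X)$ and $g_j=\max_{Z\in\mathcal A}|\langle\nabla f(X_j),Z\rangle|$.

The weights are optimal, so $\langle\nabla f(X_j),X_j\rangle=0$. Convexity gives $h_j\le g_j\|X\|_{\mathcal A}$. A step along the new atom gives $h_{j+1}\le h_j-g_j^2/2$. As long as $h_{j+1}>0$, it follows that
$$\frac1{h_{j+1}}\ge\frac1{h_j}+\frac1{2\|X\|_{\mathcal A}^2}.$$
Thus $h_R\le2\|X\|_{\mathcal A}^2/R\le2rd\|X\|^2/R$.

(b) Let $X$ be an $r$-term matrix whose left factors have supports $S_i$. Write $X=X'+X''$, where $X'$ contains the rows lying in exactly one $S_i$. Then $X'$ is a combination of at most $r$ atoms with disjoint supports, so $\|X'\|_{\mathcal A}\le\sqrt r\|X'\|$.

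Divide each nonzero row of $X''$ equally among the two or more sets containing it. This gives $r$ matrices, each of rank at most $d$ and with allowed row support. Their squared norms sum to at most $\|X''\|^2/2$. Their SVDs give $\|X''\|_{\mathcal A}\le\sqrt{rd/2}\,\|X''\|$. Consequently
$$\|X\|_{\mathcal A}^2\le r(1+d/2)\|X\|^2 .$$

Rescale $X$ optimally, so that it explains $\langle Y,X\rangle=\|X\|^2$. The iterate $X_j$ explains $\|X_j\|^2$, which is nondecreasing in $j$. We may assume $X\ne0$ and $\beta:=\|X_r\|/\|X\|<1$.

For $j<r$ we have $\langle Y-X_j,X\rangle\ge(1-\beta)\|X\|^2$. So every iteration explains at least a further $(1-\beta)^2\|X\|^2/(r(1+d/2))$. Summing gives $\beta^2\ge(1-\beta)^2/(1+d/2)$, which is the claim. ∎

### A.3 Proof of Lemma 3

Return $\emptyset$ if $\chi=0$ or $w=0$. Otherwise, for each positive entry $w_*$ of $w$, cap all weights at $3Nw_*$. Then choose an allowed set of largest uncovered capped weight, $\lceil\chi\Lambda\rceil$ times. Return the run that leaves the least original weight uncovered.

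Fix a $\chi$-coverable $A$ and put $\Delta=w(A^c)$. By (1), each step shrinks the excess of the uncovered capped weight over $\Delta$ by a factor $1-1/\chi$. The final uncovered capped weight is therefore at most
$$\Delta+3N^2w_*e^{-\Lambda}=\Delta+\delta w_* .$$

If $\Delta>0$, consider the run in which $w_*$ is the largest weight outside $A$. Then $w_*\le\Delta\le Nw_*$, and the bound is at most $(1+\delta)\Delta<3Nw_*$. No uncovered weight was capped, so the bound holds for $w$ itself.

If $\Delta=0$, consider the run in which $w_*$ is the least positive weight. The bound is below $w_*$, so every positive weight is covered. ∎

### A.4 Proof of Theorem 4

Step 4 uses the following known result. If $|K_c|\le p$, take $\Gamma=I$ instead.

**Lemma 9** (dual-set spectral–Frobenius sparsification; Boutsidis et al., 2014). *Let $U\in\mathbb R^{n\times s}$ have orthonormal columns, let $Z$ have $n$ rows, and let $s<p\le n$. A deterministic polynomial-time algorithm finds a diagonal $\Gamma$ with at most $p$ nonzeros such that $\sigma_{\min}(\Gamma U)\ge1-\sqrt{s/p}$ and $\|\Gamma Z\|\le\|Z\|$.*

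Fix $X\in\mathcal X(r,d)$, supported in $\bigcup_iS_i\times T_i$, and let $E=\|Y-X\|^2$. Let $A_c$ consist of the rows lying in at least $2^c$ of the $S_i$. Then $A_c$ is $(r/2^c)$-coverable and $A_\ell=\emptyset$.

For $a\notin A_c$, the support of $X_a$ is $(2^c-1)$-coverable. At stage $c$, Lemma 3 therefore gives, for such rows of $H_c$ and of an evaluated set respectively,
$$t_a\le(1+\delta)\|Y_a-X_a\|^2,\qquad w_a\le(1+\delta)\|B_a-X_a\|^2.\tag{2}$$

**Rows of high multiplicity.** Let $c<\ell$, and define
$$\Psi(K)=t(K)+\min_{\operatorname{rank}B\le s}\|Y_K-B\|^2 .$$
For the initial $K$ in step 3, Lemma 3 and (2) give $t(K)\le(1+\delta)^2E$. The second term is at most $E$, because $s\ge d$. So initially $\Psi\le3E$.

Since $W_a$ agrees with $B_a$ on $F_a$, we have $w_a\le2t_a+2\|Y_a-B_a\|^2$. After $S$ is removed, the remaining rows of $B$ still have rank at most $s$. Thus the removal lowers $\Psi$ by at least
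$$\sum_{a\in S\cap K}\big(t_a+\|Y_a-B_a\|^2\big)\ge w(S)/2 .$$
The recorded values therefore sum to at most $6E$, and the smallest is at most $6\delta E/(\chi\ell)$. By (1), the evaluation of $K=K_c$ has $w(A_c)\le6\delta E/\ell$. Together with (2), this gives
$$\|B-W\|^2\le(1+\delta)\|B-X_K\|^2+6\delta E/\ell.\tag{3}$$
For $c=\ell$, (3) holds without the last term.

**Truncation.** Put $e_c=\|Y_K-X_K\|$. As $X_K$ has rank at most $d$, we have $e_c^2\ge(s-d)\sigma_{s+1}(Y_K)^2$. Hence $\|Y_K-B\|_{\rm op}\le\delta e_c/\sqrt d$.

The matrix $(I-UU^\top)(B-X_K)=-(I-UU^\top)X_K$ has rank at most $d$, and its norm is at most $\|B-X_K\|\le2e_c$. The columns of $Y_K-B$ are orthogonal to $U$. It follows that $|\langle Y_K-B,B-X_K\rangle|\le2\delta e_c^2$, and so
$$\|Y_K-B\|^2+\|B-X_K\|^2\le(1+4\delta)e_c^2.\tag{4}$$

**Error.** We have $\widehat X_K-B=U(\Gamma U)^+\Gamma(W-B)$. This matrix is orthogonal to $Y_K-B$ and has norm at most $\|W-B\|/(1-\delta)$.

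The sets $K_c$ partition the rows, so $\sum_ce_c^2=E$. Combining (3) and (4) and summing over $c$ gives
$$\|Y-\widehat X\|^2\le\frac{(1+\delta)(1+10\delta)}{(1-\delta)^2}\,E\le(1+\varepsilon)E .$$

**Number of atoms.** Stage $0$ has $W=0$ and contributes nothing. For $c\ge1$, the matrix $\widehat X_{K_c}$ is a sum of at most $p$ products $x\otimes W_a$, with $x$ supported in $H_c$.

The set $H_c$ consists of rows removed at the previous stage. It is therefore covered by $O(r2^{-c}(\Lambda+\ell/\delta))$ known allowed sets. Each $W_a$ is supported in $O(2^c\Lambda)$ known allowed sets. Splitting both vectors expresses each product with $O(r\Lambda(\Lambda+\ell/\delta))$ atoms.

Since $p=O(d/\delta^4)$ and $\ell=O(\Lambda)$, the total is $O(rd\,\delta^{-5}\Lambda^3)$. All loops have polynomial length. ∎

### A.5 Proof of Theorem 5

We need a code in characteristic zero with many disjoint recovery sets for each coordinate, that is, a PIR code in the sense of Fazeli et al. (2015). The construction uses the spheres of Behrend (1946) and character sums as in matching vector codes (Dvir et al., 2011).

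**Lemma 10.** *For infinitely many $L$ there are $d,M=L^{1-o(1)}$, with $d\le L$, and vectors $c_1,\dots,c_L\in\mathbb C^d$ with the following property. For each $i\in[d]$, some partition $\mathcal P_i$ of $[L]$ into $M$ parts satisfies $e_i\in\operatorname{span}\{c_z:z\in C\}$ for all $C\in\mathcal P_i$.*

*Proof.* Let $b\ge2$ and $h=b^2$, and choose a prime $q\in(h2^b,2h2^b]$. Some sphere centered at the origin contains a set $\Xi\subseteq\{0,\dots,2^b-1\}^h$ of size $d\ge2^{bh}/(h4^b)$. Put $L=q^h$ and $M=q^{h-b}$. Both $d$ and $M$ are $L^{1-O(\log b/b)}$.

With $\omega$ a primitive $q$th root of unity, define $c_z=(\omega^{\langle\xi,z\rangle})_{\xi\in\Xi}$ for $z\in\mathbb F_q^h$.

Fix $\zeta\in\Xi$ and write $\zeta=\sum_{j=0}^{b-1}2^jy_j$ with $y_j\in\{0,1\}^h$. Let $H$ be a $b$-dimensional subspace of $\mathbb F_q^h$ containing all $y_j$.

Suppose that $\xi\in\Xi$ and $\xi-\zeta\perp H$ modulo $q$. Since $|\langle\xi-\zeta,y_j\rangle|<q$, these inner products vanish over the integers. Thus $\langle\xi-\zeta,\zeta\rangle=0$, and equality of norms forces $\xi=\zeta$.

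By orthogonality of characters, each of the $M$ cosets $C$ of $H$ therefore satisfies
$$\frac1{|H|}\sum_{z\in C}\omega^{-\langle\zeta,z\rangle}c_z=e_\zeta .\qquad∎$$

Taking real parts gives the following consequence.

> $(*)$ Suppose that each row $a$ of $Y$ is a multiple of some $e_{i(a)}$ and is assigned a part $C(a)\in\mathcal P_{i(a)}$. If all sets $S_z=\{a:z\in C(a)\}$ are allowed, then $Y$ is a $2L$-term matrix, with right factors proportional to $\operatorname{Re}c_z$ and $\operatorname{Im}c_z$.

We now hide these supports at random, as in oracle lower bounds for submodular problems (Svitkina and Fleischer, 2011).

**The instance.** Let $r=2L$, $M'=\lfloor M/2\rfloor$ and $\kappa=dM'$. Index the $n=\kappa^2$ rows by $(i,g,j)\in[d]\times[M']\times[\kappa]$, and let row $(i,g,j)$ of $Y$ be $e_i$.

Assign the parts $C(a)$ independently and uniformly. Each $S_z$ then contains each row independently with probability $1/M$.

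Let $G_g$ be the set of rows with middle index $g$. Call a set *public* if it lies in some $G_g\cup B$ with $|B|\le\kappa$. Allow all public sets and all subsets of the $S_z$. Part (a) follows from $(*)$.

**One query.** Fix a query $Z\in\mathbb R^{n\times d}$. Consider the level sets $J=\{a:|\langle Z_a,v\rangle|\ge\theta\}$, over all $v$ and $\theta>0$. Each is cut out by a union of two halfspaces, so by Sauer's lemma there are at most $(n+1)^{2d+2}$ of them.

We have $\mathbb E\,2^{|S_z\cap J|}\le e^{|J|/M}$. By Markov's inequality and a union bound, except with probability $L(n+1)^{2d+2}2^{-\kappa/2}$,
$$|S_z\cap J|\le\kappa/2+2|J|/M\qquad\text{for all }z,J.\tag{5}$$

Assume (5) and fix $v$. Let $B$ index $\kappa$ largest entries of $|Zv|$, and choose $g$ uniformly. A level set of $|Zv|$ with $|J|\le\kappa$ lies in $B$. For a larger one,
$$\mathbb E_g|(G_g\cup B)\cap J|=\kappa+\frac{|J|-\kappa}{M'}\ge\frac\kappa2+\frac{2|J|}M .$$
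In both cases the expectation is at least $|S_z\cap J|$. Integrating over $\theta^2$ gives
$$\mathbb E_g\|(Zv)_{G_g\cup B}\|^2\ge\|(Zv)_{S_z}\|^2 .$$
So the LMO has an optimal answer with public support. Fix an optimal public answer to each query in advance, and let the oracle return it whenever it is optimal overall.

**All queries.** Fix the algorithm's random bits and run it against the public answers. Its queries and output are then independent of the $C(a)$. Since $d\log n=o(\kappa)$, with probability $1-o(1)$ all of its at most $2^{\kappa/4}$ queries satisfy (5). In that event the real run is identical.

We may assume $R<\kappa/2$. A support that is not public has more than $\kappa$ elements, so it is allowed with probability at most $LM^{-\kappa}$. It therefore suffices to consider outputs whose supports are all public.

**Public outputs.** Assign each atom to a corresponding $g$, and let $R_g$ atoms be assigned to $g$. Outside at most $R\kappa$ exceptional rows, the rows of $\widehat X$ in $G_g$ lie in a subspace of dimension at most $R_g$.

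The squared distances of the rows of $Y_{G_g}$ to this subspace sum to at least $\kappa(d-R_g)$, and each is at most one. Hence
$$\|Y-\widehat X\|^2\ge\sum_g\kappa(d-R_g)-R\kappa=(1-2R/\kappa)\|Y\|^2 .\qquad∎$$

### A.6 Proof of Theorem 6

The reduction follows the multi-prover pattern of Feige (1998), with a two-query code in place of a covering gadget.

A Label Cover instance is a biregular bipartite graph on $\mathcal U\cup\mathcal W$ with a map $\pi_{uw}:\Sigma\to\Sigma'$ on each edge. A labeling satisfies an edge if this map sends the label of $u$ to that of $w$. For every $\nu>0$ there are constant alphabets for which it is NP-hard to distinguish satisfiable instances from those where every labeling satisfies at most a $\nu$ fraction of edges (Raz, 1998; Feige, 1998).

**The instance.** A *gadget* $g$ consists of a vertex $w\in\mathcal W$ and a neighbor $u_x$ of $w$ for every $x\in\{0,1\}^d$, with repetitions allowed. For each gadget $g$, each $i\in[d]$ and each $\phi:\Sigma'\to\{0,1\}^d$, create a row $(g,i,\phi)$ equal to $e_i$.

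The groups are indexed by $(u,x,\sigma)\in\mathcal U\times\{0,1\}^d\times\Sigma$. Such a group contains $(g,i,\phi)$ exactly when
$$u=u_x\quad\text{and}\quad\phi(\pi_{uw}(\sigma))\in\{x,x\oplus e_i\}.$$
Put $r=2^d|\mathcal U|$. Repeat all rows equally often so that $tr\le\eta n/2$. The instance has polynomial size.

**Completeness.** Given a satisfying labeling $(\sigma_u)$, use the $r$ groups $(u,x,\sigma_u)$. For each, take $x$ as the unnormalized right factor. Let the left factor equal $2x_i-1$ on the rows $(g,i,\phi)$ of the group.

Each row lies in exactly two chosen groups, whose indices $x$ differ only in coordinate $i$. Their contributions sum to $e_i$.

**Soundness.** Consider at most $tr$ atoms. Those with singleton support affect at most $\eta n/2$ rows. Assign every other atom to a group containing its support.

Call an atom *relevant* to $g$ if its group has the form $(u_x,x,\sigma)$, and let $n_g$ count these atoms. For a uniform gadget each $u_x$ is uniform, so $\mathbb E n_g\le t2^d$. Call $g$ *bad* if two relevant atoms with different indices $x,x'$ have the same projected label in $\Sigma'$.

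To bound the probability of this, fix $x\ne x'$. Label each $u$ by the $\sigma$ of a random atom assigned to $(u,x,\cdot)$. Label each $w$ by choosing a random neighbor $u'$ and projecting the label of a random atom assigned to $(u',x',\cdot)$. Use arbitrary labels when there is no such atom. This labeling has expected value at most $\nu$. So for any $J$, a collision between $x$ and $x'$ together with $n_g\le J$ has probability at most $J^2\nu$. Therefore
$$\Pr(g\text{ is bad})\le t2^d/J+4^dJ^2\nu\le\eta/2,$$
once $J$ is chosen large and then $\nu$ small.

Now fix a gadget that is not bad, and choose $\phi$ uniformly. Let $C$ be the set of relevant atoms whose groups contain $(g,i,\phi)$. Atoms with a common projected label share the same $x$. They enter $C$ together with probability $2^{1-d}$, independently for different projected labels. Thus *the distribution of $C$ does not depend on $i$*.

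Let $P_C$ project onto the span of the right factors in $C$. Unless a singleton atom affects it, the row has squared error at least $1-\|P_Ce_i\|^2$. Moreover,
$$\frac1d\sum_i\mathbb E\|P_Ce_i\|^2=\frac{\mathbb E\operatorname{tr}P_C}{d}\le\frac{2^{1-d}n_g}{d}.$$
Averaging over gadgets, the total squared error is at least $(1-2t/d-\eta)n$, and $n=\|Y\|^2$. ∎

### A.7 Proof of Proposition 7

(a) Use Lemma 10, with an unconstrained right factor. Block $i$ has one row $\lambda_ie_i$ for each part of $\mathcal P_i$, where the $\lambda_i\in[1,2]$ are distinct. Every $S_z$ meets each block once, so $Y$ is a $2L$-term matrix by $(*)$.

Suppose that the residual $Z$ is $Y$ with some entries deleted. For an allowed unit vector $u$, the quantity $\|Z^\top u\|^2$ is a convex combination of squared entries of $Z$ from different blocks. It is maximized only by selecting one largest remaining entry.

Each iteration therefore deletes one entry. A single-atom correction can only exchange it for an equal one. Explaining half the variance takes at least $dM/8=L^{2-o(1)}$ iterations.

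(b) We use the interpolation idea behind the non-rigidity theorem of Alman and Williams (2017). Let $h$ be even, $k=4^h$ and $\rho=2^h3^{h/2}$. For $a,b\in[4]^h$, let $\alpha(a,b)$ count the coordinates on which they agree. The matrix $H_{ab}=(-1)^{\alpha(a,b)}$ is a Kronecker power of a $4\times4$ Hadamard matrix, so $HH^\top=kI$.

Let $P$ be the polynomial of degree at most $h/2$ with $P(j)=(-1)^j$ for $0\le j\le h/2$. Put $H'_{ab}=P(\alpha(a,b))$. Each column of $H'$ is a sum of functions of at most $h/2$ coordinates. Hence
$$\operatorname{rank}H'\le\sum_{j\le h/2}\binom hj3^j\le\rho .$$
Each column of $H-H'$ has at most $\sum_{j>h/2}\binom hj3^{h-j}\le\rho$ nonzeros.

Let $K=\lfloor k/\rho\rfloor$, which is at least $k^{0.103}$ for large $h$. Form $Y_0\in\mathbb R^{Kk\times k}$ with independent columns. Each column stacks $K$ independent uniform columns of $H$, multiplied by independent random signs.

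The contribution of $H'$ consists of $K$ blocks of size $k\times k$ and rank at most $\rho$. The remainder has $k$ columns, each $k$-sparse. So $Y_0$ is an $r$-term matrix with $r=2k$, and $\|Y_0\|^2=Kk^2$.

The columns of $Y_0$ are i.i.d., isotropic and have entries $\pm1$. The restricted isometry theorem for bounded orthonormal systems (Foucart and Rauhut, 2013, Theorem 12.31) gives, with positive probability, $\|Y_0^\top u\|^2\le2k\|u\|^2$ for all $u$ with at most $ck/\log^4k$ nonzeros. Here $c>0$ is an absolute constant. Splitting a $k$-sparse vector into $O(\log^4k)$ such pieces shows that every atom has correlation at most $\lambda=O(\sqrt k\log^2k)$ with $Y_0$.

Finally, let $Y=Y_0\oplus\Delta$, where $\Delta$ is diagonal with $\lfloor r^{1.1}\rfloor$ distinct entries in $(\lambda,2\lambda)$. Then $\|\Delta\|^2=o(\|Y_0\|^2)$, so $r$ atoms explain almost all the variance. Pursuit spends its first $\lfloor r^{1.1}\rfloor$ iterations on the entries of $\Delta$, and single-atom corrections leave these choices unchanged. ∎
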